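# Conditional Collapse from a Single Average: A Shorter Proof for Low-Rank Weight-Space Ablations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting a few terms from a residual stream can make a network treat two inputs alike that it used to tell apart. For an additive stream with a linear readout, Khemais's conditional collapse theorem says when both inputs land exactly on their mean margin: the deleted terms must average to zero, and the surviving terms must carry no contrast.

We prove this equivalence in three sentences. The contrast condition says that the surviving readout is constant on the pair, and a constant equals its own average. This removes the two auxiliary quantities, the three preparatory identities and the separate sufficiency calculation of the original proof, and adds no hypothesis. The same viewpoint yields the robust form of the theorem and identifies exactly which collapses its certificate misses. We also include short proofs of the original paper's two other theorems.

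## 1 Introduction

Two common tests of what a network component does are to overwrite its activation with one from another input [6] and to remove a direction from its weights [7]. Khemais [1] compares these tests in a model where the stream and its readout are

$$F(x)=F_0(x)+\sum_{i=1}^k\alpha_i(x)v_i,\qquad s(x)=\psi(F(x))+b,$$

with $\psi$ linear. The sign of $s$ chooses between two branches. The title result of [1], which we take as its main theorem, concerns two inputs on opposite branches. It characterizes the deletions that send both to the average of their original readouts.

The proof in [1] is elementary and already short. It follows the part of the readout that is *removed*: it splits that part into a mean and a contrast, relates this contrast to the total contrast, and reconstructs the effect on each input. We look at the part that *survives*, where none of this bookkeeping is needed.

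**Conditional collapse (Section 4).** We prove the main theorem at full strength, directly from the definitions. We then recover its corollaries and its robust form, and give a necessary and sufficient condition for the two inputs to share a branch.

**Patching–ablation dissociation (Section 5).** Both parts of the second theorem of [1] come from one substitution, without the flip lemma used there.

**Nonlinear interaction (Section 6).** We include the third theorem for completeness. The method is that of [1], and we claim no real simplification of it. Keeping one factor in the integral halves the remainder bound.

Section 7 works through an example, and Section 8 compares the two proofs of the main theorem.

## 2 Related Work

**The collapse theorem.** The model and the statements of the three theorems below are due to Khemais [1]. Besides the proof of its Theorem 1, that paper contains a second route, a parenthetical calculation in the proof of its Proposition 1. Both routes use the same auxiliary contrasts and preparatory identities. The companion paper [2] recalls the theorem without proof. We know of no other proof.

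**Additive streams and averages.** The description of a residual stream as a sum of component outputs comes from Elhage et al. [5]. That subtracting a mean-zero term preserves an average is elementary, and is familiar in this field from mean ablation [8].

**Later work on interventions.** Ahmad, Seth and Sankarapu [3] place zero, mean and resample ablation on one line of replacement values for a coefficient. Section 5 uses this viewpoint. Li, Khargonekar and Shen [4] write both ablation and patching as additive changes to a readout, up to residuals that they assume bounded.

**What is new here.** The averaging step in our proof already occurs in the necessity half of the proof in [1]. So does the identification of the uncaptured contrast with the gap between the ablated readouts, which is obtained there through the auxiliary contrasts. Our contribution is to read that identification off the definition, and to observe that one average then settles both directions. Parts (a)–(c) of Proposition 1 are elementary sharpenings of the robust form in [1].

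## 3 Abstract Conditional Model

### 3.1 Carriers and deletion

Fix vectors $v_1,\dots,v_k\in\mathbb R^d$, real functions $\alpha_1,\dots,\alpha_k$ of the input, and an $\mathbb R^d$-valued function $F_0$. Each pair $(v_i,\alpha_i)$ is a *carrier*. Ablating a set $S\subseteq\{1,\dots,k\}$ drops its terms and changes nothing else:

$$F(x)=F_0(x)+\sum_{i=1}^k\alpha_i(x)v_i,\qquad F_S(x)=F_0(x)+\sum_{i\notin S}\alpha_i(x)v_i. \tag{1}$$

This models a low-rank weight edit. If a component outputs $Wa(x)$ and $u$ is a unit vector, then replacing $W$ by $W(I-uu^\top)$ drops the term $\langle u,a(x)\rangle Wu$. As in [1], no argument uses the rank or the independence of the $v_i$.

### 3.2 The readout

Fix a linear functional $\psi$ and a real number $b$. The *selector* is $s=\psi\circ F+b$, and the *ablated selector* is $s_S=\psi\circ F_S+b$. A positive value selects branch $A$, a negative value selects branch $B$, and zero selects neither.

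Put $\beta_i=\psi(v_i)$, and let $q_S(x)=\sum_{i\in S}\beta_i\alpha_i(x)$ be the *removed mass*. Applying $\psi$ to (1) gives

$$s_S(x)=\psi(F_0(x))+b+\sum_{i\notin S}\beta_i\alpha_i(x)=s(x)-q_S(x). \tag{2}$$

## 4 Conditional Collapse

**Definition 1 (Matched pair).** Inputs $x_A,x_B$ form a *matched pair* if their correct branches are $A$ and $B$ respectively, and their margins $g_A=s(x_A)$ and $g_B=s(x_B)$ satisfy $g_A>0>g_B$.

The theorem involves three numbers, defined exactly as in [1]. Two are averages over the pair,

$$\bar s=\tfrac12(g_A+g_B),\qquad \bar q_S=\tfrac12\bigl(q_S(x_A)+q_S(x_B)\bigr).$$

The third is the *uncaptured contrast*,

$$\Psi_S=\psi\bigl(F_0(x_A)-F_0(x_B)\bigr)+\sum_{i\notin S}\beta_i\bigl(\alpha_i(x_A)-\alpha_i(x_B)\bigr).$$

**Theorem 1 (Conditional collapse; [1, Theorem 1]).** *Let $(x_A,x_B)$ be a matched pair and $S$ a set of carriers. Then $s_S(x_A)=s_S(x_B)=\bar s$ if and only if*

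$$\text{(i)}\ \ \bar q_S=0\qquad\text{and}\qquad\text{(ii)}\ \ \Psi_S=0.$$

*In that case both inputs take branch $A$ if $\bar s>0$, and both take branch $B$ if $\bar s<0$.*

*Proof.* By the first equality in (2), $\Psi_S=s_S(x_A)-s_S(x_B)$, so (ii) says that $s_S$ is constant on the pair. A constant equals its average, and the average of $s_S=s-q_S$ is $\bar s-\bar q_S$. Hence $s_S$ is the constant $\bar s$ on the pair exactly when (ii) holds and $\bar q_S=0$.

The last assertion is the decision rule applied to the value $\bar s$. ∎

**Corollary 1 (Purity and invariance; [1, Corollaries 1 and 2]).** *All sets satisfying (i) and (ii) give the same ablated values on the pair. If $\bar s\ne0$, each such set misclassifies exactly one input, by sending it to the branch of the other.*

*Proof.* The value $\bar s$ does not depend on $S$, and the branch it selects is correct for exactly one of the two inputs. ∎

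**Remark 1 (More inputs and more logits).** The last two steps of the equivalence use only the relation $s_S=s-q_S$ and the linearity of averaging. They therefore apply to any nonempty finite set of inputs and any vector-valued affine readout: $s_S$ equals the average of $s$ at every input if and only if $s_S$ is constant and $q_S$ has average zero.

### 4.1 A robust form

When (ii) fails, the two ablated values are the ends of an interval whose centre and length we already know. Write

$$e_S=|\bar q_S|+\tfrac12|\Psi_S|.$$

The collapse certificate of [1], at its tightest tolerances, is the inequality $e_S<|\bar s|$.

**Proposition 1 (Exact error and exact branch criterion).** *For every matched pair and every $S$,*

$$s_S(x_A)=\bar s-\bar q_S+\tfrac12\Psi_S,\qquad s_S(x_B)=\bar s-\bar q_S-\tfrac12\Psi_S. \tag{3}$$

*Moreover:*

*(a) The larger of $|s_S(x_A)-\bar s|$ and $|s_S(x_B)-\bar s|$ equals $e_S$.*

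*(b) The two inputs take a common branch if and only if $|\bar s-\bar q_S|>\tfrac12|\Psi_S|$. That branch is given by the sign of $\bar s-\bar q_S$.*

*(c) The certificate $e_S<|\bar s|$ holds if and only if both ablated values lie strictly between $0$ and $2\bar s$.*

*Proof.* The two values have average $\bar s-\bar q_S$ and difference $\Psi_S$, which gives (3). They are thus the ends of an interval with centre $\bar s-\bar q_S$ and radius $\tfrac12|\Psi_S|$.

The distance from $\bar s$ to the farther end is its distance to the centre plus the radius, which is (a). The ends have the same strict sign exactly when the interval misses $0$, which is (b). Finally, $|z-\bar s|<|\bar s|$ says that $z$ lies strictly between $0$ and $2\bar s$, so (c) follows from (a). ∎

Identity (3) and the next corollary together are Proposition 1 and Corollary 3 of [1].

**Corollary 2 (Robust collapse and invariance).** *Suppose $|\bar q_S|\le\varepsilon_1$ and $|\Psi_S|\le\varepsilon_2$, and put $\tau=\varepsilon_1+\tfrac12\varepsilon_2$. The two ablated values are within $\tau$ of $\bar s$ and within $\varepsilon_2$ of each other. If $S'$ meets the same tolerances, then $|s_S-s_{S'}|\le2\tau$ on the pair. If also $\tau<|\bar s|$, both sets send both inputs to the branch of $\bar s$, so each misclassifies exactly one input.*

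*Proof.* We have $e_S,e_{S'}\le\tau$. The distance bounds follow from (3), part (a) and the triangle inequality. The branch statement follows from (c). ∎

## 5 Patching–Ablation Dissociation

**Definition 2 (Patching).** To *patch* carrier $i$ is to evaluate the stream at $x_B$ with the single coefficient $\alpha_i(x_B)$ replaced by $\alpha_i(x_A)$. Put $\delta_i=\alpha_i(x_A)-\alpha_i(x_B)$. An intervention *flips* $x_B$ if it makes the selector there positive.

**Theorem 2 (Dissociation; [1, Theorem 2]).** *At $x_B$, patching carrier $i$ adds $\beta_i\delta_i$ to the selector, and ablating it adds $-\beta_i\alpha_i(x_B)$, whatever $F_0$ and the other carriers are. Either intervention flips $x_B$ exactly when the amount added exceeds $-g_B$. Neither amount bounds the other: they can be any two real numbers, even with the margins prescribed.*

*Proof.* Setting the $i$-th coefficient to $t$ turns the selector at $x_B$ into

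$$g_B+\beta_i\bigl(t-\alpha_i(x_B)\bigr).$$

Patching is $t=\alpha_i(x_A)$ and ablation is $t=0$. This gives both amounts and the flip criterion.

To obtain given amounts $p$ and $u$, take $b=0$ and, for every $i$, take $\beta_i=1$, $\alpha_i(x_B)=-u$ and $\alpha_i(x_A)=p-u$. Prescribed margins result from choosing $\psi(F_0(x_A))=g_A-k(p-u)$ and $\psi(F_0(x_B))=g_B+ku$. ∎

**Corollary 3 (Sufficiency without necessity; [1, Corollary 4]).** *For every $k\ge2$ there is a model with $k$ carriers and a matched pair such that each single patch flips $x_B$ and no single ablation does.*

*Proof.* Use the construction above with $u<-g_B<p$. ∎

## 6 Nonlinear Interaction Theorem

In a transformer block the MLP reads the attention output, so deleting one term can change another. Let $g=M\circ N$, where $M$ is a smooth MLP and

$$N(r)=\bigl(\|r\|^2/d+\varepsilon\bigr)^{-1/2}\,\gamma\odot r,\qquad\varepsilon>0,$$

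is RMS normalization with scale vector $\gamma$.

Fix an input. Let $r$ be its residual after attention, $\eta$ the vector that a head ablation subtracts from $r$, and $Q$ the orthogonal projector that ablates the MLP output. The term omitted by the additive model is

$$\Delta=(I-Q)\bigl[g(r-\eta)-g(r)\bigr].$$

It is zero when $\eta=0$, that is, when the head is left alone.

**Theorem 3 (Interaction; [1, Theorem 3], with $\Lambda/2$ in place of $\Lambda$).** *The map $g$ is smooth, with $Dg(r)=DM(N(r))\,DN(r)$, and*

$$\Delta=(I-Q)\bigl[-Dg(r)\eta-R\bigr],\qquad R=\int_0^1\bigl[Dg(r-t\eta)-Dg(r)\bigr]\eta\,dt.$$

*The number $L=\sup_{0\le t\le1}\|Dg(r-t\eta)-Dg(r)\|_{\mathrm{op}}$ is finite, and $\|R\|\le L\|\eta\|$. If $\|D^2g\|_{\mathrm{op}}\le\Lambda$ on the segment from $r$ to $r-\eta$, then $\|R\|\le\tfrac12\Lambda\|\eta\|^2$.*

*Proof.* Since $\varepsilon>0$, the map $N$ is smooth. Hence so is $g$, the chain rule applies, and $L$ is finite by compactness.

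The integrand is the $t$-derivative of $-g(r-t\eta)-tDg(r)\eta$. Therefore $R=g(r)-g(r-\eta)-Dg(r)\eta$, which gives the identity. The norm of the integrand is at most $L\|\eta\|$. Under the curvature hypothesis, the mean value inequality also bounds it by $\Lambda t\|\eta\|^2$. Integrating gives both estimates. ∎

The second-order quantity here is $R$. The interaction $\Delta$ also contains the linear term $-(I-Q)Dg(r)\eta$.

## 7 An Illustrative Example

Write a function on the pair as its two values. Take $b=0$ and a vector $v$ with $\psi(v)=1$. Set $F_0\equiv v$, $v_1=v_2=v_3=v$, and

$$\alpha_1=(2,-2),\qquad\alpha_2=(2,2),\qquad\alpha_3=(-2,-2).$$

Then $s=(3,-1)$ and $\bar s=1$.

| $S$ | $\bar q_S$ | $\Psi_S$ | $s_S$ | Outcome |
|---|---|---|---|---|
| $\varnothing$ | $0$ | $4$ | $(3,-1)$ | no collapse |
| $\{1\}$ | $0$ | $0$ | $(1,1)$ | collapse onto $\bar s$, branch $A$ |
| $\{1,2\}$ | $2$ | $0$ | $(-1,-1)$ | collapse onto branch $B$ |
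| $\{1,3\}$ | $-2$ | $0$ | $(3,3)$ | collapse onto branch $A$, not certified |

**The roles of the two conditions.** The first and third rows show that neither condition implies the other. Condition (ii) makes the two values meet, and condition (i) fixes where they meet. The second and third rows show that nested ablations can collapse a pair onto opposite branches in the purely additive model. They do so through a failure of (i), a possibility noted in [1].

**What the certificate misses.** In the last row the collapse has the sign of $\bar s$ but goes beyond $2\bar s$. By Proposition 1(c), reaching or passing $2\bar s$ is the only way such a collapse can escape the certificate. The experiments of [1] find both ablated values on the side of $\bar s$ in 44.5% of cases, while the certificate holds in 10.0%. The difference therefore consists exactly of those cases in the first group where some ablated value has magnitude at least $2|\bar s|$.

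## 8 Discussion

**What has been simplified.** Both proofs of Theorem 1 start from (2). The table lists what each needs after that.

| Ingredient | Proof in [1] | Proof here |
|---|---|---|
| Quantities absent from the statement | $\Phi=g_A-g_B$ and $\Phi_S=q_S(x_A)-q_S(x_B)$ | none |
| Preparatory identities | $q_S(x_A)=\bar q_S+\Phi_S/2$, $\ q_S(x_B)=\bar q_S-\Phi_S/2$, $\ \Phi_S=\Phi-\Psi_S$ | none |
| $\Psi_S$ as the ablated gap | derived through $\Phi-\Phi_S$ | read from the definition |
| Sufficiency | solve for $q_S$ at each input, then substitute | no separate argument |
| Averaging | once | once |

The saving is modest in absolute terms, because the original proof is short. What remains is one observation for each of the theorem's two conditions.

**What remains open.** Theorem 1 concerns the additive model, and Theorem 3 measures that model's error inside one block. A shorter proof does not show how closely a deep trained network follows the model. That question is pursued in [2], and we add no experiments on it.

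## 9 Conclusion

An ablation that leaves no contrast makes the readout constant on the pair. That constant is the original mean margin minus the mean of what was removed. These two facts are the conditional collapse theorem, and replacing the constant by an interval gives its robust form.
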